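# On the Completeness of Riemann Weakest Pre-Expectations

Claude

*Autonomous unpublished manuscript*

### From Finer Partitions to Changes of Variables

**Abstract.** Batz, Katoen, Randone, and Winkler verify probabilistic programs with polynomial arithmetic and uniform sampling by replacing integrals with Riemann sums. Their convergence results are pointwise, whereas a proof needs one partition size for all states. We ask whether such a size exists when the bound to be proved has slack. It need not, even if the partition is chosen optimally in every state: for a loop with geometric running time and expected outcome at most $4$, every size yields the bound $\infty$.

We then allow a semialgebraic *change of variables* at each sampling statement. For loop-free programs and locally bounded semialgebraic post-expectations, every valid semialgebraic upper or lower bound becomes provable up to any factor $\kappa>1$. This holds on the entire unbounded state space, and the verification conditions remain decidable. For non-nested loops with a locally bounded semialgebraic invariant $V$ that contracts in expectation, every valid semialgebraic upper bound becomes provable up to $\varepsilon V$. Finally, although semialgebraic bounds on the numerator and denominator of a conditional expectation can lose an unbounded factor, the optimal constant in a conditional bound for a loop-free program is computable to any precision.

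## 1 Introduction

A continuous probabilistic program may flip coins, draw real numbers at random, and discard runs that fail an observation. Its expected outcomes are integrals whose parameters are the initial values of the program variables. To verify the program is to bound these integrals for all parameter values at once.

***Guaranteed Bounds via Riemann Sums.*** The weakest pre-expectation $\mathsf{wp}[\![C]\!](f)$ maps each initial state of a program $C$ to the expected final value of $f$. Batz et al. [4] replace every integral in its definition by a lower or upper Riemann sum with $N$ equal cells. The resulting transformers $\underline{\mathsf{wp}}^N$ and $\overline{\mathsf{wp}}^N$ enclose $\mathsf{wp}$. For loop-free $C$ they approach $\mathsf{wp}$, and an SMT solver can check $\overline{\mathsf{wp}}^N[\![C]\!](f)\le g$. Batz et al. raise $N$ until this check succeeds, and suggest adaptive partitions as a future improvement.

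***Problem Statement.*** The convergence proved in [4] is pointwise. A successful check needs a single $N$ for infinitely many states, and an error that is small compared with $g$ in each of them. We therefore ask:

> *If a bound holds with slack, can Riemann sums prove it? If not, what has to be added to them?*

***Approach.*** Better partitions turn out not to suffice. Instead, we change the integrand:

> *Before forming a Riemann sum, substitute $u=\psi(v)$ for the sample and multiply by $\psi'(v)$, where $\psi$ is semialgebraic and may depend on the current state.*

This is the substitution behind importance sampling. Borrowing a term from probabilistic programming, we call $\psi$ a *guide*. Our main result is that suitable semialgebraic guides always exist for loop-free programs.

***Illustrative Example: A Rare Reward.*** The program
$$C_{\mathrm{step}}:\qquad \mathtt x:\approx\mathtt{unif};\ \ \mathtt y:\approx\mathtt{unif};\ \ \mathtt{if}\,(\mathtt t^2\mathtt x\mathtt y^2\le 1)\ \{\mathtt s:=\mathtt s+\mathtt t\}\ \mathtt{else}\ \{\mathtt{skip}\}$$
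pays a large reward $t$ with small probability. The expected reward is
$$\int_0^1\!\!\int_0^1 t\cdot[t^2xy^2\le1]\,dy\,dx\;=\;\int_0^1\min(t,x^{-1/2})\,dx\;\le\;2. \tag{$\dagger$}$$
For $t\ge1$, upper sums with $N$ cells per sample give at least $t^{1/2^N}-1$, wherever the cells are placed. Hence they prove no constant bound at all.

Now substitute $x=v^2$ and $y=v'/D$ with $D=1+tv(1-v')$. The Jacobian is $2v(1+tv)/D^2$, and the guard forces $D\ge(1+tv)/2$. The new integrand is therefore at most $8tv/(1+tv)\le 8$, and its Riemann sums converge uniformly in $t$ (Lemma 5.3).

***Loops and Invariants.*** Inside a loop, non-uniformity is harmful even at a single initial state. Consider
$$C_{\mathrm{loop}}:\qquad \mathtt{while}\,(\mathtt c=1)\ \{\,C_{\mathrm{step}};\ \ \mathtt t:=\mathtt t^2;\ \ \{\mathtt c:=0\}\,[\tfrac12]\,\{\mathtt{skip}\}\,\}.$$
From $\mathtt c=1$, $\mathtt s=0$, $\mathtt t=2$, the expected final value of $\mathtt s$ is at most $4$. The invariant rule of [4] proves no finite bound here, whatever the invariant and the partition size. With guides it proves $4+\varepsilon$ for every $\varepsilon>0$.

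***Contributions.*** All results concern the polynomial programs of [4], locally bounded semialgebraic post-expectations, and semialgebraic bounds.

- **Incompleteness.** Upper Riemann sums with a fixed number of cells are incomplete up to every factor, even with optimal state-dependent partitions (Theorem 4.1).
- **Completeness with Guides.** For loop-free programs, guided sums prove every valid upper or lower bound $g$ up to any factor $\kappa>1$. For upper bounds, the error is $O(g/N)$ uniformly over all states (Theorem 6.5).
- **Loops.** For non-nested loops, guided sums verify every locally bounded semialgebraic invariant that contracts in expectation. Given one such invariant $V$, they prove every valid upper bound up to $\varepsilon V$ (Theorem 7.1). A variant handles additive slack (Theorem 7.2).
- **Conditioning.** Bounding numerator and denominator separately remains incomplete. For loop-free programs, the optimal constant in a conditional bound is nevertheless computable to any precision, and its finiteness is decidable (Proposition 8.1, Theorem 8.2).

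***Paper Structure.*** Section 2 gives an overview and Section 3 fixes notation. Section 4 treats partitions, and Sections 5 and 6 treat guides. Sections 7 and 8 cover loops and conditioning. Related work and conclusions follow in Sections 9 and 10. Proofs are in Appendix A.

## 2 A Bird's Eye View

### 2.1 Highlights and Comparison to Other Approaches

***All States at Once.*** The convergence theorems in [4, 5] concern one initial state at a time. Here one finite certificate covers all states, with no compactness or continuity assumption.

***Relative Error.*** Volumes in a semialgebraic family of subsets of the unit cube have semialgebraic approximations with uniform *additive* error [15, 16]. That does not suffice for $(\dagger)$, where the probability is multiplied by an unbounded reward. Our errors are proportional to the bound being proved.

***Decidable Assertions.*** The assertion language of [3] expresses weakest pre-expectations of discrete programs exactly, but contains arithmetic. We show that, up to a factor $\kappa$, semialgebraic intermediate assertions suffice for loop-free continuous programs (Theorem 6.4).

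### 2.2 Limitations and Assumptions

The factor $\kappa>1$ and the contraction hypothesis cannot be dropped (Remarks 1 and 2). We do not treat nested loops or lower bounds for loops. Certificates can be found by enumeration, but we give no size or complexity bounds and report no implementation.

### 2.3 From Logarithms to Powers: A Technical Challenge

One would like to approximate every intermediate pre-expectation by a semialgebraic function up to a factor $\kappa$. This is impossible. For $t\ge1$, two uniform samples satisfy $txy\le1$ with probability $(1+\log t)/t$, and no semialgebraic function is within a constant factor of that.

What helps is that the *bound* is semialgebraic. A semialgebraic function that dominates $\log t$ eventually dominates a small power $t^\delta$, which leaves room to replace logarithms by powers. The central step, Lemma 6.3, shows that this remains true under an integral sign, uniformly in the parameters, and with an arbitrarily small loss.

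## 3 Preliminaries

### 3.1 General Notation and Semialgebraic Functions

Inequalities between functions are pointwise, $0\cdot\infty=0$, and $[\varphi]$ is the indicator of $\varphi$. We write $P\approx_\kappa Q$ if $P\le\kappa Q$ and $Q\le\kappa P$.

*Semialgebraic* means first-order definable in $(\mathbb R,+,\cdot,<)$ with rational coefficients, unless real coefficients are explicitly allowed. We freely use effective quantifier elimination, cell decomposition, and semialgebraic choice [6]. We also use the following growth property, which holds with real coefficients:

> **(G)** A semialgebraic function of $r\in[2,\infty)$ is $O(r^d)$ as $r\to\infty$ for some $d$, and has a limit in $[-\infty,\infty]$. If the limit is $0$, the function is $O(r^{-\eta})$ for some $\eta>0$.

A function $F$ on $X\times[0,1]^k$ is *fibrewise bounded* if each $F(x,\cdot)$ is bounded. We write $\int F$ for $x\mapsto\int_{[0,1]^k}F(x,u)\,du$, which is just $F$ if $k=0$. If $F\ge0$ is semialgebraic and fibrewise bounded, we call $\int F$ a *semialgebraic integral*.

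**Theorem 3.1 ([9, 12]).** *Semialgebraic integrals are definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. For every $\chi\colon X\times[0,1]\to\mathbb R$ definable in this structure there is $p\in\mathbb N$ such that, for each $x$, the interval $[0,1]$ splits into at most $p$ points and intervals on which $\chi(x,\cdot)$ is monotone.*

**Theorem 3.2 (Semenov [22]).** *The first-order theory of $(\mathbb N,+,<,n\mapsto2^n)$ is decidable.*

### 3.2 Programs and Weakest Pre-Expectations

We use the effective language of [4]. States $\sigma\in\Sigma$ assign non-negative reals to finitely many variables. Terms $E$ are built from variables and non-negative rationals by addition, multiplication, and truncated subtraction. Guards $\varphi$ are Boolean combinations of comparisons of terms. An *expectation* is a map $\Sigma\to[0,\infty]$. For measurable $f$, the weakest pre-expectation is defined as follows.

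| $C$ | $\mathsf{wp}[\![C]\!](f)$ |
|---|---|
| $\mathtt{skip}$ | $f$ |
| $\mathtt{diverge}$ | $0$ |
| $\mathtt x:=E$ | $f[\mathtt x/E]$ |
| $\mathtt x:\approx\mathtt{unif}$ | $\int_0^1f[\mathtt x/u]\,du$ |
| $\mathtt{observe}(\varphi)$ | $[\varphi]\cdot f$ |
| $\mathtt{if}\,(\varphi)\,\{C_1\}\,\mathtt{else}\,\{C_2\}$ | $[\varphi]\cdot\mathsf{wp}[\![C_1]\!](f)+[\neg\varphi]\cdot\mathsf{wp}[\![C_2]\!](f)$ |
| $\{C_1\}\,[p]\,\{C_2\}$, $p\in\mathbb Q\cap[0,1]$ | $p\cdot\mathsf{wp}[\![C_1]\!](f)+(1-p)\cdot\mathsf{wp}[\![C_2]\!](f)$ |
| $C_1;C_2$ | $\mathsf{wp}[\![C_1]\!](\mathsf{wp}[\![C_2]\!](f))$ |
| $\mathtt{while}\,(\varphi)\,\{B\}$ | least fixed point of $\Phi(Y)=[\neg\varphi]\cdot f+[\varphi]\cdot\mathsf{wp}[\![B]\!](Y)$ |

A *superinvariant* of a loop is an $I$ with $\Phi(I)\le I$. It bounds the least fixed point from above.

Let $\mathbb S$ be the set of locally bounded semialgebraic expectations. It contains all syntactic expectations of [4]. A *bound* is any semialgebraic $g\colon\Sigma\to[0,\infty)$.

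For loop-free $C$, allot one coordinate $u_i\in[0,1]$ to each sampling statement and each coin. Let $w(\sigma,u)\in\{0,1\}$ indicate that the resulting run neither diverges nor fails an observation, and let $\tau(\sigma,u)$ be its last state. Both maps are semialgebraic and locally bounded, and
$$\mathsf{wp}[\![C]\!](f)=\int w\cdot(f\circ\tau). \tag{1}$$
For $f\in\mathbb S$ this is a locally bounded semialgebraic integral. So is the probability $\mathsf{wlp}[\![C]\!](1)$ of failing no observation. The conditional pre-expectation is $\mathsf{cwp}[\![C]\!](f)=\mathsf{wp}[\![C]\!](f)/\mathsf{wlp}[\![C]\!](1)$, defined where the denominator is positive.

## 4 Incompleteness of Adaptive Partitions

Define $\mathsf{awp}^N$ on all expectations by the table above, except that
$$\mathsf{awp}^N[\![\mathtt x:\approx\mathtt{unif}]\!](f)=\inf_{0=u_0\le\dots\le u_N=1}\ \sum_{i<N}(u_{i+1}-u_i)\sup_{u\in[u_i,u_{i+1}]}f[\mathtt x/u].$$
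The infimum is taken separately in each state. Thus $\mathsf{awp}^N$ is at least as sharp as every scheme of upper sums with $N$ cells per sample. This includes $\overline{\mathsf{wp}}^N$, which fixes $u_i=i/N$.

**Theorem 4.1 (Incompleteness).** *Let $N\ge1$.*

1. *We have $\mathsf{wp}[\![C_{\mathrm{step}}]\!](\mathtt s)\le\mathtt s+2$, but $\mathsf{awp}^N[\![C_{\mathrm{step}}]\!](\mathtt s)\ge\mathtt s+\mathtt t^{1/2^N}-1$ wherever $\mathtt t\ge1$.*
2. *At $\mathtt c=1,\mathtt s=0,\mathtt t=2$ we have $\mathsf{wp}[\![C_{\mathrm{loop}}]\!](\mathtt s)\le4$, but $\mathsf{awp}^N[\![C_{\mathrm{loop}}]\!](\mathtt s)=\infty$.*

Consequently, every invariant verified by such sums, semialgebraic or not, is infinite at that state.

## 5 Guided Riemann Weakest Pre-Expectations

### 5.1 Lower and Upper Guided Transformers

**Definition 5.1 (Guides).** A *guide* is a pair of semialgebraic maps $\psi,\omega\colon\Sigma\times[0,1]\to[0,\infty)$ such that, for each $\sigma$,

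- $\psi(\sigma,\cdot)$ is an increasing bijection of $[0,1]$, and
- $\omega(\sigma,v)=\partial_v\psi(\sigma,v)$ for all but finitely many $v$.

A *guidance* $\Gamma$ for a loop-free program assigns a guide to each occurrence of a sampling statement. The transformer $\overline{\mathsf{wp}}^N_\Gamma$ follows the table in Section 3.2, except that
$$\overline{\mathsf{wp}}^N_\Gamma[\![\mathtt x:\approx\mathtt{unif}]\!](f)(\sigma)=\frac1N\sum_{i<N}\ \sup_{v\in[\frac iN,\frac{i+1}N]}\omega(\sigma,v)\cdot f\big(\sigma[\mathtt x\mapsto\psi(\sigma,v)]\big).$$
The transformer $\underline{\mathsf{wp}}^N_\Gamma$ uses infima instead. △

The trivial guide $\psi=v$, $\omega=1$ gives back $\overline{\mathsf{wp}}^N$ and $\underline{\mathsf{wp}}^N$. By induction, $\overline{\mathsf{wp}}^1[\![C]\!]$ maps $\mathbb S$ into $\mathbb S$ for loop-free $C$.

Being a guide is a first-order property. For $f\in\mathbb S$ and a bound $g$, so are $\overline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)\le g$ and $g\le\underline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)$. All three are therefore decidable. As in [4], the suprema and infima in these inequalities become universal quantifiers.

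### 5.2 Healthiness Properties

**Lemma 5.2 (Soundness).** *For loop-free $C$, every $\Gamma$ and $N$, and measurable $f$,*
$$\underline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)\le\mathsf{wp}[\![C]\!](f)\le\overline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)\le\overline{\mathsf{wp}}^1_\Gamma[\![C]\!](f).$$

**Lemma 5.3 (Error Bound).** *For loop-free $C$, every $\Gamma$, and $f\in\mathbb S$, there is a constant $K$ such that for all $N$,*
$$\overline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)\le\underline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)+\tfrac KN\cdot\overline{\mathsf{wp}}^1_\Gamma[\![C]\!](f).$$

A guidance thus only needs to achieve $\overline{\mathsf{wp}}^1_\Gamma[\![C]\!](f)=O(g)$. Raising $N$ then makes the error small relative to $g$ in all states at once.

## 6 Completeness for Loop-Free Programs

### 6.1 Log-Forms and Their Algebraic Approximations

**Definition 6.1 (Log-Forms).** A *log-form* on $X$ is a finite expression
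$$T=\sum_i a_i\prod_{j=1}^{m_i}\log b_{ij}$$
with $m_i\ge0$ and semialgebraic $a_i\colon X\to[0,\infty)$ and $b_{ij}\colon X\to[2,\infty)$. For rational $\delta\ne0$, the semialgebraic function $T_\delta$ arises by replacing each $\log b$ with its Box–Cox transform $\ell_\delta(b)=(b^\delta-1)/\delta$. △

Log-forms are closed under sums, products, semialgebraic substitutions, and semialgebraic case distinctions. Their summands are non-negative, so nothing cancels. Since $\ell_{\pm\delta}(b)=\int_1^by^{\pm\delta-1}dy$, we have for $\delta>0$
$$b^{-\delta}\log b\le\ell_{-\delta}(b)\le\log b\le\ell_\delta(b)\le b^\delta\log b. \tag{2}$$
In particular, $T_{-\delta}\le T\le T_\delta$.

**Lemma 6.2 (Integration).** *Given a fibrewise bounded log-form $T$ on $X\times[0,1]^k$ and a rational $\kappa>1$, one can compute a log-form $T'$ on $X$ with $T'\approx_\kappa\int T$.*

**Lemma 6.3 (Removing Logarithms).** *Let $T$ be a fibrewise bounded log-form on $X\times[0,1]^k$, let $g\colon X\to[0,\infty)$ be semialgebraic, and let $\kappa>1$.*

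1. *If $\int T\le g$, then $\int T_\delta\le\kappa g$ for some rational $\delta>0$.*
2. *If $g\le\int T$, then $g\le\kappa\int T_{-\delta}$ for some rational $\delta>0$.*

The quotient $\int T_\delta/\int T$ may well be unbounded for every $\delta>0$. It is essential that $g$ is semialgebraic.

### 6.2 Intermediate Assertions and Guides

**Theorem 6.4 (Intermediate Assertions).** *Let $C_1,C_2$ be loop-free, $f\in\mathbb S$, $g$ a bound, and $\kappa>1$.*

1. *If $\mathsf{wp}[\![C_1;C_2]\!](f)\le g$, then some $h\in\mathbb S$ satisfies $\mathsf{wp}[\![C_2]\!](f)\le h$ and $\mathsf{wp}[\![C_1]\!](h)\le\kappa g$.*
2. *If $g\le\mathsf{wp}[\![C_1;C_2]\!](f)$, then some $h\in\mathbb S$ satisfies $h\le\mathsf{wp}[\![C_2]\!](f)$ and $g\le\kappa\cdot\mathsf{wp}[\![C_1]\!](h)$.*

This lets us construct guides one statement at a time, which gives the main result.

**Theorem 6.5 (Completeness up to $\kappa$).** *Let $C$ be loop-free, $f\in\mathbb S$, $g$ a bound, and $\kappa>1$.*

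1. *If $\mathsf{wp}[\![C]\!](f)\le g$, then there are a guidance $\Gamma$ and a constant $K$ such that for all $N\ge1$,*
$$\overline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)\le\kappa g\qquad\text{and}\qquad\overline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)-\underline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)\le\tfrac KN\,g.$$
2. *If $g\le\mathsf{wp}[\![C]\!](f)$, then there is a guidance $\Gamma$ with $g\le\kappa\cdot\underline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)$ for all sufficiently large $N$.*

*Remark 1 (The Factor Is Necessary).* Let $C_1$ draw a point from the unit square and set $\mathtt s$ to $1$ if it lies in the unit disc, and to $0$ otherwise. Let $C_2$ do the opposite. Then $\mathsf{wp}[\![\{C_1\}[\frac12]\{C_2\}]\!](\mathtt s)=\frac12$. At a rational state, the guided upper sums of the branches are algebraic or infinite. They strictly exceed $\pi/4$ and $1-\pi/4$, so the bound $\frac12$ itself is not provable.

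## 7 Invariant-Based Reasoning for Loops

Fix $C=\mathtt{while}\,(\varphi)\,\{B\}$ with $B$ loop-free, and $f\in\mathbb S$. We call $I\in\mathbb S$

- a *strict superinvariant* if $[\neg\varphi]\cdot f+\kappa\cdot[\varphi]\cdot\mathsf{wp}[\![B]\!](I)\le I$ for some $\kappa>1$, and
- a *guided superinvariant* if $[\neg\varphi]\cdot f+[\varphi]\cdot\overline{\mathsf{wp}}^N_\Gamma[\![B]\!](I)\le I$ for some $\Gamma$ and $N$.

The first is a geometric drift condition [20] and refers to exact integrals. The second is decidable for given $\Gamma$ and $N$, and implies $\mathsf{wp}[\![C]\!](f)\le I$ by Lemma 5.2.

**Theorem 7.1 (Multiplicative Slack).**

1. *Every strict superinvariant is a guided superinvariant.*
2. *Let $V$ be a strict superinvariant. For every bound $g\ge\mathsf{wp}[\![C]\!](f)$ and every $\varepsilon>0$, there is a guided superinvariant $I\le g+\varepsilon V$.*

In item 2, $g$ need not be inductive and $V$ may be very crude.

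*Example.* For $C_{\mathrm{loop}}$ and $f=\mathtt s$, take $V=\mathtt s+[\mathtt c=1]\cdot(\mathtt s+12)$. Where $\mathtt c=1$, $(\dagger)$ gives $\mathsf{wp}[\![B]\!](V)\le\frac32\mathtt s+9=\frac34V$, so $V$ is strict. With $g=\mathtt s+4\cdot[\mathtt c=1]$, guided sums prove the bound $4+12\varepsilon$ at the state of Theorem 4.1(2).

Many invariants decrease by a constant rather than by a factor. For these we subtract the old value before forming Riemann sums. Given $I\in\mathbb S$ and a fresh variable $\mathtt z$, put $I^+=\max(I-\mathtt z,0)$ and $I^-=\max(\mathtt z-I,0)$. Let $S$ be the set of states satisfying $\varphi$ and $\mathtt z=I$. Consider the decidable condition
$$\overline{\mathsf{wp}}^N_\Gamma[\![B]\!](I^+)\le\underline{\mathsf{wp}}^N_\Gamma[\![B]\!](I^-)\quad\text{on }S. \tag{3}$$

**Theorem 7.2 (Additive Slack).** *Let $B$ contain neither $\mathtt{observe}$ nor $\mathtt{diverge}$, and let $[\neg\varphi]\cdot f\le I$.*

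1. *Condition (3) implies $\mathsf{wp}[\![C]\!](f)\le I$.*
2. *Suppose that a bound $d$ and some $\varepsilon>0$ satisfy $\mathsf{wp}[\![B]\!](|I-\mathtt z|)\le d$ and $\mathsf{wp}[\![B]\!](I)+\varepsilon d\le I$ on $S$. Then (3) holds for some $\Gamma$ and all sufficiently large $N$.*

For constant $d$, this covers the ranking supermartingales in $\mathbb S$ with bounded expected differences.

## 8 Effective Verification with Conditioning

In [4], $\mathsf{cwp}$ is bounded by a quotient $I/J$, where $I$ bounds the numerator from above and $J$ bounds the denominator from below. Logarithms obstruct this rule, with or without guides.

**Proposition 8.1.** *Let $C$ be $\mathtt x:\approx\mathtt{unif};\ \mathtt y:\approx\mathtt{unif};\ \mathtt{observe}(\mathtt{t}\mathtt{x}\mathtt{y}\le1)$ and let $f=[\mathtt x\le\mathtt y]$. Then $\mathsf{cwp}[\![C]\!](f)=\frac12$. Yet for all bounds $I\ge\mathsf{wp}[\![C]\!](f)$ and $J\le\mathsf{wlp}[\![C]\!](1)$, we have $J/I\to0$ as $\mathtt t\to\infty$ with the other variables fixed.*

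The remedy is to keep the logarithms and compare two log-forms directly.

**Theorem 8.2 (Optimal Constants).** *Given semialgebraic integrals $P,Q$ on $X$ by their integrands, let $\Lambda=\inf\{\nu\ge0\mid P\le\nu Q\}\in[0,\infty]$. It is decidable whether $\Lambda=0$ and whether $\Lambda=\infty$. In the remaining case, for every rational $\kappa>1$ one can compute a rational $\nu\approx_\kappa\Lambda$.*

For loop-free $C$, $f\in\mathbb S$, and a bound $g$, take $P=\mathsf{wp}[\![C]\!](f)$ and $Q=g\cdot\mathsf{wlp}[\![C]\!](1)$. Then $\Lambda$, if finite, is the least constant with $\mathsf{cwp}[\![C]\!](f)\le\Lambda g$ wherever $\mathsf{cwp}$ is defined. Exchanging $P$ and $Q$ treats lower bounds.

The theorem uses no number-theoretic conjecture. Deciding $\Lambda\le1$ exactly would decide equality of volumes of bounded semialgebraic sets, a form of the problem posed by Kontsevich and Zagier [17].

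We can also decide when guided sums converge relative to the true value, rather than to a given bound.

**Corollary 8.3.** *For loop-free $C$ and $f\in\mathbb S$, the following are equivalent and decidable.*

1. *There are $\Gamma$ and $K$ with $\overline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)\le\underline{\mathsf{wp}}^N_\Gamma[\![C]\!](f)+\frac KN\mathsf{wp}[\![C]\!](f)$ for all $N$.*
2. *There are a bound $g$ and a constant $K$ with $\mathsf{wp}[\![C]\!](f)\approx_Kg$.*

## 9 Related Work

*Integral Approximation.* The closest work is [4], which introduced the Riemann transformers, their invariant rule, and their SMT encoding. Beutner, Ong, and Zaiser [5] prove completeness of interval bounds for a class of closed, almost surely terminating programs, using countably many boxes. They note that unbounded scores rule out finitely many. In Theorem 4.1(1), each individual integrand is bounded and only uniformity fails. Boxes are also used in [1], and cylindrical decomposition is applied to output distributions in [10]. The volume of a single semialgebraic set can be computed to high precision [18]. The $\delta$-decision procedures of [14] allow additive slack and require bounded quantifiers, whereas Theorem 8.2 has multiplicative slack and unbounded parameters.

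*Tame Integration.* Parametric integrals of subanalytic functions are polynomials in subanalytic functions and their logarithms [8, 9]. Lemma 6.2 is an approximate counterpart that is effective, semialgebraic, and free of subtraction. Like those results, it rests on the preparation theorem of Parusiński [21] and Lion and Rolin [19]; see also [13]. Parametric suprema of such functions are studied in [7], and we claim no novelty for the decay estimate in Step 1 of Appendix A.5. Reparametrizing a semialgebraic family to obtain uniform bounds is an idea of Yomdin [23]. The primitives from which we build guides resemble the major and minor functions of Perron's integral.

*Loop Invariant Analysis.* Relative completeness for discrete programs, with an oracle for inequalities, is due to [3]. Our proof of Theorem 7.1(2) turns a finite unrolling into an invariant by taking a minimum, a device familiar from latticed $k$-induction [2].

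## 10 Conclusion

No fixed number of cells, however well placed, makes Riemann weakest pre-expectations complete. Semialgebraic changes of variables do so up to an arbitrarily small loss, for loop-free programs and for upper bounds on loops with a strict superinvariant. It remains open how large guides must be, and whether the simple ones needed in practice can be synthesized from templates.

## References

1. A. Albarghouthi, L. D'Antoni, S. Drews, A. V. Nori. FairSquare: probabilistic verification of program fairness. OOPSLA 2017.
2. K. Batz, M. Chen, B. L. Kaminski, J.-P. Katoen, C. Matheja, P. Schröer. Latticed k-induction with an application to probabilistic programs. CAV 2021.
3. K. Batz, B. L. Kaminski, J.-P. Katoen, C. Matheja. Relatively complete verification of probabilistic programs. POPL 2021.
4. K. Batz, J.-P. Katoen, F. Randone, T. Winkler. Foundations for deductive verification of continuous probabilistic programs: from Lebesgue to Riemann and back. OOPSLA 2025.
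5. R. Beutner, C.-H. L. Ong, F. Zaiser. Guaranteed bounds for posterior inference in universal probabilistic programming. PLDI 2022.
6. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
7. T. Buggenhout, M. Stout, L. Vandebrouck. Approximating parametric suprema for constructible and power-constructible functions. arXiv:2602.23126.
8. R. Cluckers, D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156, 2011.
9. G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44, 2000.
10. F. Dahlqvist, M. H. Bandukara, N. Omidvari. Exact evaluation of probabilistic programs with cylindrical algebraic decomposition. arXiv:2606.24514.
11. L. van den Dries. The field of reals with a predicate for the powers of two. *Manuscripta Math.* 54, 1985.
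12. L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.
13. L. van den Dries, P. Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, Quad. Mat. 11, 2002.
14. S. Gao, J. Avigad, E. M. Clarke. Delta-decidability over the reals. LICS 2012.
15. M. Karpinski, A. Macintyre. Approximating the volume of general Pfaffian bodies. LNCS 1261, 1997.
16. P. Koiran. Approximating the volume of definable sets. FOCS 1995.
17. M. Kontsevich, D. Zagier. Periods. In *Mathematics Unlimited*, Springer, 2001.
18. P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. ISSAC 2019.
19. J.-M. Lion, J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47, 1997.
20. S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability.* Springer, 1993.
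21. A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* 27, 1994.
22. A. L. Semenov. Logical theories of one-place functions on the set of natural numbers. *Math. USSR Izv.* 22, 1984.
23. Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57, 1987.

## A Proofs

Throughout, $\lambda>1$ is a rational number chosen as close to $1$ as required. The letter $K$ denotes constants that do not depend on states, parameters, or $N$, and may change between occurrences. We abbreviate $\overline{\mathsf{wp}}^N_\Gamma[\![C]\!]$, $\underline{\mathsf{wp}}^N_\Gamma[\![C]\!]$, and $\mathsf{wp}[\![C]\!]$ by $U^N$, $L^N$, and $W$. A subscript $i$ refers to a subprogram $C_i$.

### A.1 Proof of Theorem 4.1

(1) The bound on $\mathsf{wp}$ is $(\dagger)$. Let $t\ge1$. Upper sums over $\mathtt y$ dominate the integral over $\mathtt y$. So it suffices to bound from below an arbitrary $N$-cell upper sum $S$ of the non-increasing function $\min(t,u^{-1/2})$.

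With $z_i=\max(u_i,t^{-2})\le1$, we have $S=\sum_i(u_{i+1}-u_i)/\sqrt{z_i}$. Hence
$$z_{i+1}\le z_i+(u_{i+1}-u_i)\le z_i+S\sqrt{z_i}\le(S+1)\sqrt{z_i}.$$
Iterating from $z_0=t^{-2}$ gives $1=z_N\le(S+1)^2\,t^{-2/2^N}$, so $S\ge t^{1/2^N}-1$.

(2) By $(\dagger)$, $\mathtt s+4\cdot[\mathtt c=1]$ is a superinvariant, which gives the bound $4$.

Let $Y=\mathsf{awp}^N[\![C_{\mathrm{loop}}]\!](\mathtt s)$. Then $Y=\mathtt s$ where $\mathtt c\ne1$. The body never decreases $\mathtt s$ and exits with probability $\frac12$. By the fixed point equation, $Y\ge q\,\mathtt s$ with $q\in[0,1]$ therefore implies $Y\ge\frac{1+q}2\,\mathtt s$. It follows that $Y\ge\mathtt s$.

Let $e(t)\in[0,\infty]$ be the infimum of $Y-\mathtt s$ over states with $\mathtt c=1$ and $\mathtt t=t$. Where $\mathtt c=1$, the last two statements of the body transform $Y$ into at least $\mathtt s+\frac12e(\mathtt t^2)$. Moreover, $\mathsf{awp}^N[\![C_{\mathrm{step}}]\!]$ commutes with adding a function of $\mathtt t$. By (1),
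$$e(t)\ge t^{1/2^N}-1+\tfrac12e(t^2)\qquad(t\ge1).$$
Thus $e(2)\ge2^{-n}(2^{2^{n-N}}-1)$ for all $n$, and $e(2)=\infty$. ∎

### A.2 Proofs of Lemmas 5.2 and 5.3

Structural induction shows that $U^N$ and $L^N$ are monotone and commute with positive constants, and that
$$U^N\le U^1,\qquad U^N(f+f')\le U^Nf+U^Nf',\qquad L^N(f+f')\le L^Nf+U^Nf'. \tag{4}$$
At a sampling statement, put $\chi(\sigma,v)=\omega(\sigma,v)\,f(\sigma[\mathtt x\mapsto\psi(\sigma,v)])$. Since $\psi(\sigma,\cdot)$ is a piecewise $C^1$ homeomorphism, $\int\chi=Wf$. Now $L^Nf$ and $U^Nf$ are the lower and upper sums of $\chi$, so they enclose $Wf$. Lemma 5.2 follows by induction and monotonicity.

For Lemma 5.3, let $\mathcal W$ consist of all $\mathsf{wp}[\![D]\!](f_0)$ with $D$ loop-free and $f_0\in\mathbb S$. This class contains $\mathbb S$ and is closed under loop-free $\mathsf{wp}$. We show by induction on $C$ that every $f\in\mathcal W$ admits $K$ with
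$$U^Nf\le Wf+\tfrac KNU^1f\qquad\text{and}\qquad Wf\le L^Nf+\tfrac KNU^1f.$$
Atomic statements other than sampling are exact, and branching takes convex combinations.

*The case of sampling.* By Theorem 3.1, $\chi(\sigma,\cdot)$ has at most $p$ monotone pieces, with $p$ independent of $\sigma$. Its total variation is thus at most $2p\sup_v\chi$. The oscillations on the $N$ cells add up to at most the total variation, so
$$\text{upper sum of }\chi\ \le\ \text{lower sum of }\chi+\tfrac{2p}N\sup_v\chi. \tag{5}$$
Since $\sup_v\chi=U^1f$, both claims follow.

*The case $C_1;C_2$.* Apply the induction hypothesis to $(C_2,f)$ and $(C_1,W_2f)$. With (4) and $W_2f\le U_2^1f$, we obtain
$$U_1^NU_2^Nf\le U_1^NW_2f+\tfrac KNU_1^1U_2^1f\le W_1W_2f+\tfrac {2K}NU_1^1U_2^1f,$$
$$W_1W_2f\le L_1^NW_2f+\tfrac KNU_1^1U_2^1f\le L_1^NL_2^Nf+\tfrac{2K}NU_1^1U_2^1f.\qquad∎$$

### A.3 Preparation of Semialgebraic Functions

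The following is a form of the preparation theorem [13, 19, 21]. We include a proof to make its effectivity explicit. A *band* is a set $\{(x,u)\mid x\in X',\ u_0(x)<u<u_1(x)\}$ with semialgebraic $X'$ and $u_0<u_1$.

**Lemma A.1.** *Let $h_1,\dots,h_m$ be positive semialgebraic functions on $Y\subseteq X\times[0,1]$. One can compute a finite partition of $Y$ into bands and graphs of functions of $x$ such that, on each band,*
$$h_j\approx_\lambda\alpha_j(x)\,y^{q_j},\qquad y=|u-\theta(x)|>0,$$
*with $q_j\in\mathbb Q$ and semialgebraic $\alpha_j>0$ and $\theta$.*

*Proof.* We repeatedly split $Y$ along finitely many semialgebraic conditions. Let $h$ be one of the functions, and take a quantifier-free definition of its graph. At each $(x,u)$, some polynomial $\sum_{i\le d}p_i(x,u)z^i$ of this definition vanishes at $z=h(x,u)$ without vanishing identically in $z$. Otherwise the graph would contain a vertical interval. The two largest of the numbers $|p_i|h^i$ are then positive and within a factor $d$ of each other. So, piecewise, $h\approx_d|p_i/p_l|^{1/(l-i)}$ for some $i<l$.

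Piecewise, each of these coefficients factors as $c(x)\prod(u-\zeta(x))$, with semialgebraic $c$ and semialgebraic complex roots $\zeta$. List $0$ and all these roots, for all of $h_1,\dots,h_m$. Split $Y$ according to which listed number has its real part nearest to $u$, call that real part $\theta(x)$, and split off the graph $u=\theta(x)$.

Every listed $\zeta$ satisfies $y\le|u-\zeta|$. The triangle inequality therefore gives
$$|u-\zeta|\approx_2\max(y,|\theta-\zeta|).$$
After splitting according to which entry attains each maximum, we have $h_j\approx_K\alpha_jy^{q_j}$. Split again by the integer $n$ with $\lambda^n\le h_j/(\alpha_jy^{q_j})<\lambda^{n+1}$, which takes finitely many values, and absorb $\lambda^n$ into $\alpha_j$. A cell decomposition finishes the proof. ∎

On a band, $y$ ranges over an interval $(y_0(x),y_1(x))$ with semialgebraic endpoints $0\le y_0<y_1<\infty$. If $\alpha y^{p-1}$ is fibrewise bounded and $p\le0$, then $y_0>0$.

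### A.4 Proof of Lemma 6.2

Integrating one variable at a time preserves fibrewise boundedness. So let $k=1$, and by linearity let $T=a\prod_{j=1}^m\log b_j$. Note that $a\le T/(\log2)^m$ is fibrewise bounded.

Apply Lemma A.1 on $\{a>0\}$. Graphs do not contribute to the integral. On a band we have $a\approx_\lambda\alpha y^{p-1}$ and, after rescaling, $b_j\le\hat b_j(y):=\beta_jy^{q_j}\le\lambda^2b_j$. Since $b_j\ge2$,
$$\log b_j\le\log\hat b_j\le(1+2\log_2\lambda)\log b_j.$$
It therefore suffices to approximate, within a factor $\lambda^2$,
$$\int_{y_0}^{y_1}\phi(y)\,\frac{dy}y,\qquad\text{where }\phi(y)=y^p\prod_j\log\hat b_j(y).$$
We have $\hat b_j\ge2$ on $[y_0,y_1]\setminus\{0\}$. Let $c\ge2|q_j|$ for all $j$. For $y,y'$ in this set and $d=|\log(y/y')|$, we get $\log\hat b_j(y)\le\log\hat b_j(y')+|q_j|d\le(1+cd)\log\hat b_j(y')$. Hence
$$\phi(y)\le(y/y')^p(1+cd)^m\phi(y'). \tag{6}$$
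Fix an integer $H\ge3$, to be constrained below, and split the base of the band into cases.

*The case $y_1\le Hy_0$.* Cut $(y_0,y_1)$ into $n$ equal parts. On a part with left endpoint $\xi$ we have $1\le y/\xi\le1+H/n$. By (6), $\phi(y)/y\approx_\lambda\phi(\xi)/\xi$ once $n$ exceeds a computable constant. The integral is then within a factor $\lambda$ of the log-form $\frac{y_1-y_0}n\sum_\xi\phi(\xi)/\xi$.

*The case $y_1>Hy_0$ and $p\ne0$.* Let $y^*=y_1$ if $p>0$, and $y^*=y_0>0$ if $p<0$. Put $d=|\log(y/y^*)|$. By (6), the region $d>\log H$ contributes at most
$$\phi(y^*)\int_{\log H}^\infty e^{-|p|s}(1+cs)^m\,ds,$$
whereas the region $d\le1$ contributes at least $\phi(y^*)e^{-|p|}(1+c)^{-m}$. For a large computable $H$, discarding the former loses at most a factor $\lambda$. The remaining interval falls under the first case.

*The case $y_1>Hy_0$ and $p=0$.* Here $y_0>0$. Substituting $y=y_0^{1-r}y_1^r$ gives
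$$\log(y_1/y_0)\int_0^1\prod_j\big((1-r)\log\hat b_j(y_0)+r\log\hat b_j(y_1)\big)\,dr.$$
Expanding the product yields a log-form with positive rational coefficients. ∎

### A.5 Proof of Lemma 6.3

**Step 1: Logarithmic decay is polynomial decay.** *If a log-form $T'$ and a semialgebraic function $s\ge2$ satisfy $T'\le K/\log s$, then $T'\le Ks^{-\eta}$ for some $\eta>0$.*

First let $T'=a$ be semialgebraic. The function $r\mapsto\sup(\{0\}\cup\{a(x)\mid s(x)\ge r\})$ on $[2,\infty)$ is semialgebraic and bounded, and tends to $0$. So (G) gives the claim.

Now consider a summand $a\prod_{j\le m}\log b_j$ of $T'$. It satisfies $a\le K/\log s$ and, since $T'$ is bounded, $a\le K/\log b_j$ for each $j$. By the semialgebraic case, $a\le Ks^{-\eta}$ and $a\le Kb_j^{-\eta}$ for a common $\eta>0$. The geometric mean of these bounds is $a\le K(s\,b_1\cdots b_m)^{-\eta/(m+1)}$. The powers of $b_j$ absorb the logarithms, so the summand is at most $Ks^{-\eta/(m+1)}$.

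**Step 2: Higher integrability.** *Let $t=a\prod_{j\le m}\log b_j$ be fibrewise bounded, $m\ge1$, and $b=\max_jb_j$. If $\int t\le G$ with $G$ semialgebraic, then $\int ab^\eta\le KG$ for some $\eta>0$.*

Where $G=0$, we have $a=0$ almost everywhere. On $\{G>0\}\times[2,\infty)$, put
$$R(x,s)=\frac1{G(x)}\int a\cdot[b\ge s]\,du\ \le\ \frac K{\log s}.$$
By Lemma 6.2, $R$ is within a factor $2$ of a log-form. Step 1 gives $R\le Ks^{-2\eta}$ for some $\eta>0$. Summing over the regions $2^l\le b<2^{l+1}$,
$$\int ab^\eta\le G\sum_{l\ge1}2^{(l+1)\eta}R(x,2^l)\le KG.$$

**Step 3: Proof of item 1.** Summands without logarithms are unchanged in $T_\delta$. Any other summand $t$ satisfies $\int t\le g$, so Step 2 applies with $G=g$. For $m\delta\le\eta/2$, inequality (2) and $e^z-1\le ze^z$ give
$$t_\delta-t\le t\,(b^{m\delta}-1)\le m\delta\,a\,b^{m\delta}(\log b)^{m+1}\le K\delta\,ab^\eta,$$
with $K$ independent of $\delta$. Hence $\int T_\delta\le(1+K\delta)\,g$ for all small $\delta$.

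**Step 4: Proof of item 2.** Restrict to $\{g>0\}$ and divide by $g$, so that $\int T\ge1$. For $M\ge2$, obtain $T^M$ by replacing each $b_{ij}$ with $\min(b_{ij},M)$, and put $J(x,M)=\int T^M\,du$. We claim:

> For every $\beta<1$ there is $M$ such that $J(x,M)\ge\beta$ for all $x$.

This suffices. Indeed, (2) and monotonicity of $\ell_{-\delta}$ give $T_{-\delta}\ge M^{-m\delta}T^M$ with $m=\max_im_i$. So we choose $\beta>1/\kappa$, then $M$, and then $\delta$ small.

Suppose the claim fails. Then there are $x_n$ with $J(x_n,n)<\beta$ for all $n\ge2$. Choose $\lambda$ with $\lambda^2\beta<1$. By Lemma 6.2 there is a log-form $J'=\sum_la'_l\prod_j\log b'_{lj}$ on $X\times[2,\infty)$ with $J'\approx_\lambda J$.

*Passing to a curve.* The vector $Z=(a'_l,\,1/b'_{lj},\,1/M)_{l,j}$ is bounded along $(x_n,n)$. Pass to a subsequence along which it converges to some $z^*$. Semialgebraic choice, with real coefficients, gives a curve $\gamma(r)=(x(r),M(r))$ with $|Z(\gamma(r))-z^*|<1/r$. In particular, $M(r)\to\infty$ as $r\to\infty$.

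Consider a summand of $J'$. If $a'_l$ has a positive limit, then its $b'_{lj}$ stay bounded along the sequence, because $J'\le\lambda\beta$ there. The summand then has the same limit along $\gamma$ as along the sequence. If $a'_l$ has limit $0$, then by (G) it decays like a power of $r$ along $\gamma$, while each $\log b'_{lj}$ is $O(\log r)$. The summand then tends to $0$ along $\gamma$. Consequently,
$$\limsup_{r\to\infty}J(\gamma(r))\le\lambda^2\beta<1. \tag{7}$$

*Truncation is negligible along the curve.* Let $t=a\prod_{j\le m}\log b_j$ with $m\ge1$ be a summand of $T$, let $t^M$ be its truncation, and let $b=\max_jb_j$. The function
$$R(x,M)=\int a\cdot[b>M]\,du\ \le\ \frac{K\,J(x,M)}{\log M}$$
tends to $0$ along $\gamma$. It is within a factor $2$ of a log-form, all of whose coefficients must then tend to $0$ along $\gamma$. By (G), $R(\gamma(r))=O(r^{-\eta_0})$ for some $\eta_0>0$.

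By Lemma 6.2 and $\log z\le z$, the function $\int t$ has a semialgebraic majorant. Step 2 and (G) thus give $\eta,d>0$ with $\int ab^\eta=O(r^d)$ along $\gamma$. Fix $D>2d/\eta$ and split the integral at $b=r^D$. Where $b>r^D$, we have $(\log b)^m\le Kr^{-D\eta/2}b^\eta$. So along $\gamma$,
$$\int(t-t^M)\le\int a\cdot[b>M]\,(\log b)^m\le R\cdot(D\log r)^m+Kr^{-D\eta/2}\int ab^\eta\ \longrightarrow\ 0.$$
Together with (7), this gives $\int T<1$ at $x(r)$ for large $r$, a contradiction. ∎

### A.6 Proof of Theorem 6.4

Let $\lambda^2\le\kappa$, and take $w,\tau$ for $C_1$ as in (1).

(1) By Lemma 6.2 and rescaling, there is a log-form $T$ with $W_2f\le T\le\lambda W_2f$. It is locally bounded. So $w\cdot(T\circ\tau)$ is a fibrewise bounded log-form, and its integral is at most $\lambda g$. Lemma 6.3(1) gives $\delta>0$ with $W_1(T_\delta)\le\lambda^2g$. Take $h=\min(T_\delta,\overline{\mathsf{wp}}^1[\![C_2]\!](f))\in\mathbb S$.

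(2) Choose $T$ with $W_2f/\lambda\le T\le W_2f$. Then $g/\lambda\le\int w\cdot(T\circ\tau)$. Lemma 6.3(2) gives $\delta>0$ with $g\le\lambda^2W_1(T_{-\delta})$. Take $h=T_{-\delta}$, which lies in $\mathbb S$ because $0\le h\le W_2f$. ∎

### A.7 Proof of Theorem 6.5

For item 1 it suffices to achieve $U^1f\le\kappa g$, by Lemmas 5.2 and 5.3. We prove this and item 2 by induction on $C$, for all $f$, $g$, and $\kappa$. Atomic statements other than sampling are exact.

*The case $C_1;C_2$.* For item 1, Theorem 6.4 gives $h\in\mathbb S$ with $W_2f\le h$ and $W_1h\le\lambda g$. The induction hypothesis gives guidances with $U_2^1f\le\lambda h$ and $U_1^1h\le\lambda^2g$. Hence $U_1^1U_2^1f\le\lambda^3g$.

For item 2, we likewise obtain $h\le\lambda L_2^Nf$ and $g\le\lambda^2L_1^Nh$ for all large $N$. Hence $g\le\lambda^3L_1^NL_2^Nf$.

*The case of branching.* Here $Wf=p\,W_1f+(1-p)W_2f$, where $p$ is a constant or an indicator.

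For item 1, take log-forms $T^{(i)}$ with $W_if\le T^{(i)}\le\lambda W_if$. Apply Lemma 6.3(1) with $k=0$ to $pT^{(1)}+(1-p)T^{(2)}\le\lambda g$. This gives bounds $g_i=T^{(i)}_\delta\ge W_if$ with $pg_1+(1-p)g_2\le\lambda^2g$. By the induction hypothesis $U_i^1f\le\lambda g_i$, so $U^1f\le\lambda^3g$.

For item 2, take $W_if/\lambda\le T^{(i)}\le W_if$. Lemma 6.3(2) gives bounds $g_i=T^{(i)}_{-\delta}\le W_if$ with $g\le\lambda^2(pg_1+(1-p)g_2)$. By the induction hypothesis $g_i\le\lambda L_i^Nf$ for large $N$, so $g\le\lambda^3L^Nf$.

*The case $\mathtt x:\approx\mathtt{unif}$.* Put $h(\sigma,u)=f(\sigma[\mathtt x\mapsto u])$, which is fibrewise bounded. Apply Lemma A.1 on $\{h>0\}$. We obtain $\tilde h\approx_\lambda h$ that has the form $\alpha y^{p-1}$ on each band and equals $h$ elsewhere.

We may assume that $y_1\ge2y_0>0$ on every band with $p=0$. To arrange this, start with a smaller tolerance, cut the part where $y_1<2y_0$ into sufficiently many equal slices, and replace $y$ on each slice by its value at an endpoint. These slices have $p=1$.

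Now $T=\int\tilde h$ is a log-form with $T\approx_\lambda Wf$. A band contributes $\alpha(y_1^p-y_0^p)/p$ if $p\ne0$, and $\alpha\log(y_1/y_0)$ if $p=0$.

For rational $\delta\ne0$, let $\rho$ be $\tilde h\cdot(y/y_0)^\delta$ on the bands with $p=0$, and $\tilde h$ elsewhere. The exponent $-1$ no longer occurs. So $\int_0^u\rho(\sigma,\xi)\,d\xi$ is semialgebraic in $(\sigma,u)$, and
$$G:=\int\rho=T_\delta.$$

We build a guide from $\rho$. Where $G>0$, let $\psi(\sigma,\cdot)$ be the inverse of the increasing semialgebraic bijection
$$u\mapsto\frac1{\lambda G}\int_0^u\big(\rho(\sigma,\xi)+(\lambda-1)G\big)\,d\xi,$$
and put
$$\omega(\sigma,v)=\frac{\lambda G}{\rho(\sigma,\psi(\sigma,v))+(\lambda-1)G}.$$
Since $\rho(\sigma,\cdot)$ has finitely many discontinuities, $\omega=\partial_v\psi$ outside a finite set. Where $G=0$, the function $\rho(\sigma,\cdot)$ vanishes outside a finite set, and we put $\psi=v$ and $\omega=[\rho(\sigma,v)=0]$. In both cases, $\chi(\sigma,v)=\omega(\sigma,v)\,\rho(\sigma,\psi(\sigma,v))$ is semialgebraic, with
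$$0\le\chi\le\lambda G\qquad\text{and}\qquad\int\chi=G.$$

For item 1, we have $T\le\lambda g$. By Lemma 6.3(1) with $k=0$, choose $\delta>0$ with $G\le\lambda^2g$. Then $h\le\lambda\rho$, so
$$U^1f\le\lambda\sup_v\chi\le\lambda^2G\le\lambda^4g.$$

For item 2, we have $g\le\lambda T$. By Lemma 6.3(2), choose $\delta<0$ with $g\le\lambda^2G$. Then $\rho\le\lambda h$, so $\lambda L^Nf$ is at least the lower sum of $\chi$. By (5), this sum is at least $G-\frac KN\lambda G$, which is at least $G/\lambda$ for large $N$. Hence $g\le\lambda^4L^Nf$. ∎

### A.8 Proofs of Theorems 7.1 and 7.2

*Theorem 7.1(1).* We may assume that $\kappa$ is rational. Apply Theorem 6.5(1) to $B$, the post-expectation $I$, and the bound $[\varphi]\cdot I/\kappa+[\neg\varphi]\cdot\overline{\mathsf{wp}}^1[\![B]\!](I)$.

*Theorem 7.1(2).* Let a rational $\kappa$ witness the strictness of $V$, and let $0<e\le\varepsilon/2$ be rational. Replacing $g$ by $\min(g,V)$, we may assume $g\le V$. Choose $n$ and then $\lambda$ such that $\kappa^{-n-1}+\lambda^n-1\le e$.

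Let $D=\mathtt{if}\,(\varphi)\,\{B\}\,\mathtt{else}\,\{\mathtt{skip}\}$, and let $D^j$ be its $j$-fold sequential composition, with $D^0=\mathtt{skip}$. For $h_0=[\neg\varphi]\cdot f$ we have $\mathsf{wp}[\![D^n]\!](h_0)=\Phi^{n+1}(0)\le g$. Applying Theorem 6.4(1) $n$ times gives $h_1,\dots,h_n\in\mathbb S$ with
$$\mathsf{wp}[\![D]\!](h_{i-1})\le h_i\qquad\text{and}\qquad\mathsf{wp}[\![D^{n-i}]\!](h_i)\le\lambda^ig.$$
Inductively, $h_i\ge f$ on $\neg\varphi$. Hence $\Phi(h_{i-1})\le h_i$. Put
$$Y_{-1}=V,\qquad Y_i=h_i+\kappa^{-i-1}V\quad(0\le i\le n),\qquad Y=\min_{-1\le i\le n}Y_i.$$
By strictness and linearity, $\Phi(Y_{-1})\le Y_{-1}$, and $\Phi(Y_{i-1})\le Y_i$ for $0\le i\le n$. Monotonicity gives $\Phi(Y)\le Y$. Moreover, $Y\le V$ and $Y\le\lambda^ng+\kappa^{-n-1}V\le g+eV$.

Let $I=Y+eV$. Then $I\le g+\varepsilon V$ and $I\le(1+e)V$. On $\neg\varphi$ we have $f\le I$, and on $\varphi$ we have
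$$\mathsf{wp}[\![B]\!](I)\le Y+\frac e\kappa V=I-e\Big(1-\frac1\kappa\Big)V\le\Big(1-\frac{e(1-1/\kappa)}{1+e}\Big)I.$$
So $I$ is a strict superinvariant, and item 1 applies. ∎

*Theorem 7.2.* All transformers here refer to $B$. Since $W1=1$ and $B$ does not change $\mathtt z$, we have $WI^+-WI^-=WI-I$ on $S$.

(1) Condition (3) and Lemma 5.2 give $WI\le I$ on $S$. Neither side depends on $\mathtt z$, so this holds wherever $\varphi$ does. Thus $I$ is a superinvariant.

(2) Apply Theorem 6.5(1) to $|I-\mathtt z|$ and the bound that equals $d$ on $S$ and $\overline{\mathsf{wp}}^1[\![B]\!](|I-\mathtt z|)$ elsewhere. This gives $\Gamma$ with $U^1I^\pm\le2d$ on $S$. By Lemmas 5.2 and 5.3, on $S$,
$$U^NI^+\le WI^++\tfrac KNd\le WI^--\varepsilon d+\tfrac KNd\le L^NI^-+\big(\tfrac{2K}N-\varepsilon\big)d.$$
So (3) holds for $N\ge2K/\varepsilon$. ∎

### A.9 Proof of Proposition 8.1

Symmetry gives $\mathsf{cwp}[\![C]\!](f)=\frac12$. For $t\ge1$ we have $\mathsf{wlp}[\![C]\!](1)=(1+\log t)/t$. Hence $tI\ge(1+\log t)/2\to\infty$, while $tJ\le1+\log t$.

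If $tJ$ tended to infinity, then (G) applied to its reciprocal would make it grow like a positive power of $t$. So $tJ$ has a finite limit, and $J/I\to0$. ∎

### A.10 Proof of Theorem 8.2

We use the following observation, which underlies [11].

**Lemma A.2.** *For $c_1,\dots,c_m\in\mathbb Q$, each sign condition on $\sum_ic_i2^{l_i}$ is effectively expressible by a Presburger formula in $(l_1,\dots,l_m)\in\mathbb Z^m$.*

*Proof.* Use induction on $m$, the cases $m\le1$ being trivial. Drop zero coefficients and distinguish the orderings of the exponents, say $l_1\ge l_2\ge\cdots$. Choose $D\in\mathbb N$ with $2^D|c_1|>\sum_{i>1}|c_i|$. If $l_1-l_2\ge D$, the sign is that of $c_1$. Otherwise $l_1=l_2+d$ for one of finitely many $d$, and the first two terms merge. ∎

**Rounding.** By Lemma 6.2, we may replace $P$ and $Q$ by log-forms, changing $\Lambda$ by an arbitrarily small factor. Absorbing rational approximations of $\log2$ into the coefficients, we may also take all logarithms to base $2$. Let $a_i\prod_j\log_2b_{ij}$ range over the summands of both forms. Split $X$ into finitely many pieces on which each $a_i$ is positive or zero, and drop the zero summands.

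Fix a large integer $r$. Every real $z>0$ has a unique *mantissa* $\mu\in\{r,\dots,2r-1\}$ and *exponent* $e\in\mathbb Z$ with $\mu2^e\le z<(\mu+1)2^e$. For $x\in X$, define

- $(\mu_i,e_i)$ as the mantissa and exponent of $a_i(x)$,
- $n_{ij}=\lfloor r\log_2b_{ij}(x)\rfloor\ge r$, and
- $(\mu_{ij},e_{ij})$ as the mantissa and exponent of $n_{ij}$, so that $e_{ij}\ge0$.

Each rounding loses at most a factor $1+1/r$. So, up to a factor $(1+1/r)^{2m_i+1}$, the $i$-th summand equals
$$\mu_i\prod_j(\mu_{ij}/r)\cdot2^{\,e_i+\sum_je_{ij}}.$$
Let $\tilde P,\tilde Q$ be the corresponding sums and $\tilde\Lambda$ their optimal constant. Then $\tilde\Lambda$ is within any prescribed factor of $\Lambda$. In particular, it is $0$ or $\infty$ exactly when $\Lambda$ is.

**Reduction.** Fix a piece $X'$ and all mantissas, for which there are finitely many choices. An integer tuple $(e_i,n_{ij},e_{ij})$ occurs with these mantissas exactly if
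$$\exists x\in X'\colon\ \bigwedge_i\mu_i2^{e_i}\le a_i(x)<(\mu_i+1)2^{e_i}\ \wedge\ \bigwedge_{i,j}2^{n_{ij}}\le b_{ij}(x)^r<2\cdot2^{n_{ij}} \tag{8}$$
and
$$\bigwedge_{i,j}\ e_{ij}\ge0\ \wedge\ \mu_{ij}2^{e_{ij}}\le n_{ij}<(\mu_{ij}+1)2^{e_{ij}}. \tag{9}$$
Treat the numbers $2^{e_i}$ and $2^{n_{ij}}$ in (8) as real variables and eliminate $x$. The result is a Boolean combination of polynomial sign conditions in these powers. Every monomial is a power of $2$ whose exponent is linear in the $e_i$ and $n_{ij}$. By Lemma A.2, (8) is thus a Presburger condition.

For rational $\nu$ and an integer variable $e$, the inequality $\tilde P\le\nu2^e\tilde Q$ is likewise a Presburger condition on $e$ and the tuple. Condition (9) lies in the language of Theorem 3.2, with integers coded as differences of natural numbers.

Hence the statement "$\tilde P\le\nu2^e\tilde Q$ on all of $X$" is expressed by a computable formula $\Theta_\nu(e)$ of a decidable theory. We have $\tilde\Lambda<\infty$ iff $\exists e\,\Theta_1(e)$, and $\tilde\Lambda=0$ iff $\forall e\,\Theta_1(e)$. In the remaining case, deciding $\Theta_\nu(0)$ for rational $\nu$ locates $\tilde\Lambda$ to any precision. ∎

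### A.11 Proof of Corollary 8.3

If item 2 holds, apply Theorem 6.5(1) to an integer multiple of $g$ to obtain item 1. If item 1 holds, then $N=1$ gives $Wf\le U^1f\le(1+K)Wf$. Since $U^1f$ is semialgebraic, item 2 follows.

For decidability, compute a log-form $T\approx_2Wf$ and let $a=\sum_ia_i$ be the sum of its coefficients. We always have $a\le K\cdot Wf$. So item 2 holds if $Wf\le Ka$ for some $K$.

Conversely, suppose item 2 holds with the bound $g$. Then a positive rational multiple of $g$ lies below $T$. Lemma 6.3(2) with $k=0$ gives $g\le KT_{-\delta}$, and $T_{-\delta}\le Ka$ because $\ell_{-\delta}\le1/\delta$. Hence $Wf\le Ka$.

Item 2 is therefore equivalent to $\Lambda<\infty$ for $P=Wf$ and $Q=a$, which Theorem 8.2 decides. ∎
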